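# Transient losses in heterogeneous droop-controlled microgrids with cross-coupled voltage and frequency dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the resistive losses that persistent disturbances cause in a microgrid of droop-controlled inverters, measured by an $\mathcal H_2$ norm of the dynamics linearized at a flat voltage profile. Tegling, Gayme and Sandberg evaluated this norm for identical inverters, uniform shunts, uniform resistance-to-reactance ratios and decoupled frequency and voltage dynamics. We remove all four assumptions. For every stable network, we express the losses through two Schur complements of the power flow Jacobian, two weighted averages of inverter parameters and one nonnegative remainder. If an explicit coupling number is below one, the network is stable and the losses obey two-sided bounds that are linear in the number of nodes and have optimal constants. If the inverters share a frequency filter, a weaker condition suffices, which every network meets when that filter is fast enough. For proportionally rated inverters and uniform ratios, we obtain the cross-coupled norm in closed form on the entire stability region. This proves a bound on the decoupling error that was previously observed only numerically.

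## I. Introduction

Microgrids supply local loads from distributed generation units, most of which are connected through inverters. Under droop control, each inverter adjusts its frequency and voltage in proportion to its own active and reactive power [1]. The resulting corrective flows pass through resistive lines, so keeping the network synchronized has an energy cost.

Bamieh and Gayme [2] measured this cost by an $\mathcal H_2$ norm; see also [3]. For constant voltages, their analysis has been extended to non-uniform lines [4], to non-uniform inertia and damping [5], [6], and, for related metrics, to proportionally rated machines [7]. Tegling, Gayme and Sandberg [8] included voltage dynamics. Their main theorem states that

$$\|H^0\|_2^2=\frac{\alpha}{2k_P}(N-1)+\frac{\alpha}{2\tau_Q}\sum_{n=2}^N\frac{1}{c_Q/\lambda_n+k_Q},\tag{1}$$

where $\lambda_n$ are the eigenvalues of the susceptance Laplacian. It assumes identical inverters, uniform shunts, a uniform resistance-to-reactance ratio $\alpha$, and dynamics from which the line conductances have been deleted. For the cross-coupled dynamics, [8] gives a series for small $\alpha$, with explicit higher-order coefficients for large complete graphs. It also reports numerical evidence that these graphs maximize the relative error of (1).

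Oral and Gayme [9] later gave closed-form losses for heterogeneously rated inverters, to the best of our knowledge for decoupled dynamics. We claim no novelty for the decoupled expressions below. The stability of lossy networks with voltage dynamics has been studied extensively [10]–[12], and generalized droop laws can approximately decouple such networks [13]. We are not aware of comparable results on the losses of the cross-coupled system under conventional droop control.

In the present work, we keep the cross-couplings and let every inverter and line have its own parameters. Our main result, Theorem IV.5, gives a representation of the losses that contains (1) as a limit. When a coupling number $\rho$ is below one, it implies

$$\frac{2\alpha_{\min}(N-1)}{1+\sqrt{1+\alpha_{\min}^2}}\min_i\frac1{2k_{P_i}}\le\|H\|_2^2\le\frac{\alpha_{\max}(N-1)}{1-\rho}\Big(\max_i\frac1{2k_{P_i}}+\max_i\frac1{2k_{Q_i}\tau_{Q_i}}\Big),$$

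where $\alpha_{\min}$ and $\alpha_{\max}$ are the extreme ratios. Both constants are optimal for every $N$. Under additional assumptions on the filters, the extrema over inverters can be replaced by explicit sums. For proportionally rated inverters and uniform ratios we compute the norm exactly, and confirm the numerical observation of [8] on every graph.

Our method treats the disturbance intensities as temperatures. This classical viewpoint underlies the constant-voltage bounds in [5], [6]. It is also known that non-reciprocal couplings of equal sign can be rescaled into a temperature difference [14]. Here the two couplings have opposite signs, and we obtain an exact covariance identity by formally assigning a negative temperature to the voltages.

Sections II and III set up the model and the performance measure. Section IV treats general networks. Section V gives the exact formula and the optimality results, and Section VI concludes.

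## II. Problem setup

We use the Kron-reduced model of [8]. The network is a connected graph on $N\ge2$ nodes, each with an inverter. The line between nodes $i$ and $k$, written $i\sim k$, has susceptance $b_{ik}>0$ and conductance $g_{ik}\ge0$. Node $i$ has a purely inductive shunt $\bar b_i\ge0$.

### A. Inverter and droop control model

The deviations of phase, frequency and voltage from their nominal values satisfy

$$\dot\delta_i=\omega_i,\qquad \tau_{P_i}\dot\omega_i=-\omega_i-k_{P_i}P_i+\mathrm w_i^\omega,\qquad \tau_{Q_i}\dot V_i=-V_i-k_{Q_i}Q_i+\mathrm w_i^V.\tag{2}$$

The droop gains $k_{P_i},k_{Q_i}$ and the filter constants $\tau_{P_i},\tau_{Q_i}$ are arbitrary positive numbers. The inputs $\mathrm w$ are independent white noises of unit intensity.

### B. Power flows

Let $L_B$ and $L_G$ be the graph Laplacians with weights $b_{ik}$ and $g_{ik}$. Linearization at unit voltages and equal angles gives

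$$P=L_B\delta-L_GV,\qquad Q=L_G\delta+(L_B+2\,\mathrm{diag}\{\bar b_i\})V.\tag{3}$$

Let $\alpha_{\min}$ and $\alpha_{\max}>0$ be the smallest and largest ratios $g_{ik}/b_{ik}$. Then $\alpha_{\min}L_B\preceq L_G\preceq\alpha_{\max}L_B$. We also set

$$\alpha_*=\frac{2\alpha_{\min}}{1+\sqrt{1+\alpha_{\min}^2}}.$$

### C. LTI system formulation

With $c_{Q_i}=1+2k_{Q_i}\bar b_i$, define

$$D=\mathrm{diag}\Big\{\frac1{k_{P_i}}\Big\},\quad M=\mathrm{diag}\Big\{\frac{\tau_{P_i}}{k_{P_i}}\Big\},\quad E=\mathrm{diag}\Big\{\frac{\tau_{Q_i}}{k_{Q_i}}\Big\},\quad F=\mathrm{diag}\Big\{\frac{c_{Q_i}}{k_{Q_i}}\Big\},\tag{4}$$

and $S=F+L_B\succ0$. Let $\Theta_P$ and $\Theta_Q$ be diagonal, with entries

$$\theta_{P_i}=\frac1{2k_{P_i}},\qquad\theta_{Q_i}=\frac1{2k_{Q_i}\tau_{Q_i}}.$$

Their extreme entries are denoted $\theta_P^{\min},\theta_P^{\max},\theta_Q^{\min},\theta_Q^{\max}$. Equations (2)–(3) become

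$$\begin{aligned}\dot\delta&=\omega,\\ M\dot\omega&=-D\omega-L_B\delta+L_GV+(2D\Theta_P)^{1/2}\mathrm w^\omega,\\ E\dot V&=-SV-L_G\delta+(2E\Theta_Q)^{1/2}\mathrm w^V.\end{aligned}\tag{5}$$

The mean angle affects neither the other states nor the losses. We therefore project $\delta$ onto $\mathbf 1^\perp$ by the orthogonal projector $P_\perp$. The network is called *stable* if the remaining system matrix is Hurwitz.

## III. System performance

As in [8], the instantaneous losses and the squared norm of the system $H$ are

$$\mathbf P_{\rm loss}=\delta^TL_G\delta+V^TL_GV,\qquad\|H\|_2^2=\langle\mathbf P_{\rm loss}\rangle,\tag{6}$$

where $\langle\cdot\rangle$ is the steady-state expectation. The *decoupled* system $H^0$ has $L_G$ deleted from (5) but retained in (6). By *stationarity* of a quadratic form we mean that the expectation of its Itô drift is zero.

We have $\|H\|_2^2=\|H_P\|_2^2+\|H_Q\|_2^2$, where $H_P$ and $H_Q$ have only the input $\mathrm w^\omega$ and $\mathrm w^V$, respectively. It is useful to vary $\Theta_P$ and $\Theta_Q$ in (5) while keeping the other matrices fixed. Let $\Pi_P$ and $\Pi_Q$ be the expected losses for $(\Theta_P,\Theta_Q)=(I,0)$ and $(0,I)$. The losses are linear in the $\theta_{P_i}$ and $\theta_{Q_i}$, with nonnegative coefficients. Hence

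$$\|H_P\|_2^2=\hat\theta_P\Pi_P,\qquad\|H_Q\|_2^2=\hat\theta_Q\Pi_Q,\tag{7}$$

where $\hat\theta_P$ is a weighted average of the $\theta_{P_i}$ and $\hat\theta_Q$ is a weighted average of the $\theta_{Q_i}$.

The network enters our results through the Jacobian $\begin{bmatrix}L_B&-L_G\\L_G&S\end{bmatrix}$ of the power flows with voltage droop. Its Schur complements are

$$S_\delta=L_B+L_GS^{-1}L_G,\qquad S_V=S+L_GL_B^\dagger L_G,\tag{8}$$

where $\dagger$ denotes the pseudoinverse. We set

$$J_\delta=\mathrm{tr}(L_GS_\delta^\dagger),\qquad J_V=\mathrm{tr}(L_GS_V^{-1}).\tag{9}$$

For $y\perp\mathbf 1$ and any $A\in\{L_B,S,S_\delta,S_V\}$, we have $y^TA^\dagger y=\max_x(2x^Ty-x^TAx)$. Together with $S\succeq L_B$ and $L_G\preceq\alpha_{\max}L_B$, this gives

$$L_GS^{-1}L_G\preceq L_GL_B^\dagger L_G\preceq\alpha_{\max}L_G.\tag{10}$$

Thus $S_\delta\preceq S_V$, and so $0<J_V\le J_\delta$. With $W=S^{-1}L_G$, the matrix inversion lemma yields

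$$S_V^{-1}=S^{-1}-WS_\delta^\dagger W^T,\qquad S_\delta^\dagger=L_B^\dagger-L_B^\dagger L_GS_V^{-1}L_GL_B^\dagger.\tag{11}$$

Finally, using the spectral norm, we define the *coupling number*

$$\rho=\|\Gamma\|^2,\qquad\Gamma=E^{1/2}WD^{-1/2}.\tag{12}$$

It does not depend on the constants $\tau_{P_i}$.

## IV. Analysis of cross-coupled microgrid dynamics

With heterogeneous parameters, (5) does not in general split into modes. We work instead with $u=V+W\delta$, the deviation of the voltages from their quasi-static values. The state $(\delta,\omega,u)\in\mathbf 1^\perp\times\mathbb R^{2N}$ has system matrix $\mathcal A$ and input matrix $\mathcal B\,\mathrm{diag}(\Theta_P,\Theta_Q)^{1/2}$, where

$$\mathcal A=\begin{bmatrix}0&P_\perp&0\\-M^{-1}S_\delta&-M^{-1}D&M^{-1}W^TS\\0&W&-E^{-1}S\end{bmatrix},\qquad\mathcal B=\sqrt2\begin{bmatrix}0&0\\M^{-1}D^{1/2}&0\\0&E^{-1/2}\end{bmatrix}.\tag{13}$$

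For real $a,b$, let $X(a,b)=\mathrm{diag}(aS_\delta^\dagger,\,aM^{-1},\,bS^{-1})$. Since $S_\delta S_\delta^\dagger=P_\perp$,

$$\mathcal AX(a,b)=\begin{bmatrix}0&aP_\perp M^{-1}&0\\-aM^{-1}P_\perp&-aM^{-1}DM^{-1}&bM^{-1}W^T\\0&aWM^{-1}&-bE^{-1}\end{bmatrix}.$$

Adding the transpose gives

$$\mathcal AX(a,b)+X(a,b)\mathcal A^T=-\mathcal BZ(a,b)\mathcal B^T,\qquad Z(a,b)=\begin{bmatrix}aI&-\frac{a+b}2\Gamma^T\\-\frac{a+b}2\Gamma&bI\end{bmatrix}.\tag{14}$$

### A. Eigenvalues and stability

**Theorem IV.1.** *If $\rho<1$, the network is stable.*

*Proof.* The pair $(\mathcal A,\mathcal B)$ is controllable, because $\mathcal B$ spans the $(\omega,u)$ coordinates and $\dot\delta=P_\perp\omega$. Suppose that $X\succeq0$ and $Z\succ0$ satisfy $\mathcal AX+X\mathcal A^T=-\mathcal BZ\mathcal B^T$. Any left eigenvector $z^*$ of $\mathcal A$, with eigenvalue $s$, then satisfies

$$2\,\mathrm{Re}(s)\,z^*Xz=-z^*\mathcal BZ\mathcal B^Tz<0.$$

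Hence $\mathcal A$ is Hurwitz. For $\rho<1$, (14) with $a=b=1$ provides such $X$ and $Z$. ∎

The condition can be verified from local data, without reference to $N$.

**Proposition IV.2.** *Let $\tau_*=\max_i\tau_{Q_i}/c_{Q_i}$. Then*

$$\rho\le\frac{\tau_*}2\max_i\,k_{P_i}\sum_{k\sim i}\frac{g_{ik}^2}{b_{ik}}.\tag{15}$$

*If all ratios equal $\alpha$, then also $\rho\le\alpha^2\tau_*\max_ik_{P_i}c_{Q_i}/k_{Q_i}$, on every graph.*

*Proof.* See Appendix. ∎

### B. $\mathcal H_2$ norm calculation

Let $X_P$ and $X_Q$ be the covariances of $(\delta,\omega,u)$ for $(\Theta_P,\Theta_Q)=(I,0)$ and $(0,I)$. Although neither is explicit, their difference is.

**Lemma IV.3.** *For every stable network,*

$$X_P-X_Q=\mathrm{diag}(S_\delta^\dagger,\,M^{-1},\,-S^{-1}).\tag{16}$$

*If $\rho<1$, then $X_P\preceq X(1,1)/(1-\rho)$.*

*Proof.* The solution of $\mathcal AX+X\mathcal A^T=-\mathcal BZ\mathcal B^T$ is unique, linear in $Z$, and order preserving. The matrices $X_P$ and $X_Q$ correspond to $Z=\mathrm{diag}(I,0)$ and $Z=\mathrm{diag}(0,I)$. Since $Z(1,-1)=\mathrm{diag}(I,-I)$, (14) gives (16). The second claim follows from

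$$Z(1,1)-(1-\rho)\,\mathrm{diag}(I,0)=\begin{bmatrix}\rho I&-\Gamma^T\\-\Gamma&I\end{bmatrix}\succeq0.\qquad∎$$

Next, let $(\delta,v)$ be any stationary process with finite variance that satisfies $E\dot v=-Sv-L_G\delta$. Then

$$\begin{aligned}\langle v^TSv\rangle&=-\langle v^TL_G\delta\rangle\le\langle\delta^TL_GS^{-1}L_G\delta\rangle,\\ \langle v^TL_Gv\rangle&\le\alpha_{\max}^2\langle\delta^TL_G\delta\rangle.\end{aligned}\tag{17}$$

The equality is stationarity of $v^TEv$. The first inequality follows by expanding $\langle(v+W\delta)^TS(v+W\delta)\rangle\ge0$. The second follows from the first, from $L_G\preceq\alpha_{\max}S$ and from (10).

Write $d_\Sigma=\mathbf 1^TD\mathbf 1$ and $\pi=D\mathbf 1/d_\Sigma$, so that $\sum_i\pi_i=1$.

**Lemma IV.4.** *Consider a stable network with $\Theta_Q=0$ and any diagonal $\Theta_P\succeq0$. Let $U=\langle\delta^TL_B\delta+V^TSV\rangle$. Then*

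$$U=\langle\omega^TM\omega\rangle-\sum_i\pi_i\theta_{P_i},\qquad U\le\langle\delta^TS_\delta\delta\rangle,\tag{18}$$

*and*

$$\alpha_*U\le\langle\mathbf P_{\rm loss}\rangle\le\alpha_{\max}U.\tag{19}$$

*Proof.* Here (17) applies with $v=V$. It gives the inequality in (18), as well as

$$U=\langle\delta^TL_B\delta-\delta^TL_GV\rangle.$$

Put $\tilde\delta=\delta-(\pi^T\delta)\mathbf 1$, so that $\mathbf 1^TD\tilde\delta=0$ and $\dot{\tilde\delta}=\omega-(\pi^T\omega)\mathbf 1$. By (5), the quadratic form

$$\tilde\delta^TM\omega+\tfrac12\tilde\delta^TD\tilde\delta-\frac{(\mathbf 1^TM\omega)^2}{2d_\Sigma}$$

has Itô drift $\omega^TM\omega-\delta^TL_B\delta+\delta^TL_GV-\sum_i\pi_i\theta_{P_i}$. Its stationarity proves the equality in (18).

The upper bound in (19) holds because $L_G\preceq\alpha_{\max}L_B\preceq\alpha_{\max}S$. For the lower bound, let $\delta_\ell$ and $V_\ell$ be the differences across line $\ell$, and let $\alpha_\ell=g_\ell/b_\ell$. The largest eigenvalue of the form $x^2-\alpha_\ell xy$ is $\frac12(1+\sqrt{1+\alpha_\ell^2})$. Therefore

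$$U=\sum_\ell b_\ell\langle\delta_\ell^2-\alpha_\ell\delta_\ell V_\ell\rangle\le\sum_\ell b_\ell\,\frac{1+\sqrt{1+\alpha_\ell^2}}2\,\langle\delta_\ell^2+V_\ell^2\rangle.$$

Multiply by $\alpha_*$ and use that $2\alpha/(1+\sqrt{1+\alpha^2})$ increases with $\alpha$. The right-hand side is then at most $\sum_\ell g_\ell\langle\delta_\ell^2+V_\ell^2\rangle=\langle\mathbf P_{\rm loss}\rangle$. ∎

The two lemmas combine to give our main result.

**Theorem IV.5.** *For every stable network, with arbitrary inverter, shunt and line parameters,*

$$\boxed{\|H\|_2^2=\hat\theta_P\,(J_\delta+\eta)+\hat\theta_Q\,(J_V+\eta),}\tag{20}$$

*where $\hat\theta_P\in[\theta_P^{\min},\theta_P^{\max}]$ and $\hat\theta_Q\in[\theta_Q^{\min},\theta_Q^{\max}]$ are the averages in (7). The remainder satisfies $\eta\ge0$ and $J_\delta+\eta\ge\alpha_*(N-1)$.*

*If $\rho<1$, the network is stable and*

$$\eta\le\frac{\rho+\alpha_{\max}^2}{1-\rho}J_\delta,\qquad J_\delta+\eta\le\frac{\alpha_{\max}(N-1)}{1-\rho}.\tag{21}$$

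*In that case,*

$$\boxed{\alpha_*(N-1)\,\theta_P^{\min}\le\|H\|_2^2\le\frac{\alpha_{\max}(N-1)}{1-\rho}\big(\theta_P^{\max}+\theta_Q^{\max}\big).}\tag{22}$$

*Proof.* Since $V=u-W\delta$, (16) and (11) give

$$\Pi_P-\Pi_Q=J_\delta+\mathrm{tr}\big(L_G(WS_\delta^\dagger W^T-S^{-1})\big)=J_\delta-J_V.$$

Define $\eta=\Pi_P-J_\delta=\Pi_Q-J_V$. Then (20) follows from (7).

Now take $(\Theta_P,\Theta_Q)=(I,0)$. By (16) and $X_Q\succeq0$, we have $\langle\delta\delta^T\rangle\succeq S_\delta^\dagger$ and $\langle\omega\omega^T\rangle\succeq M^{-1}$. The first inequality gives $\eta\ge0$. The second gives $U\ge N-1$ by (18), and hence $\Pi_P\ge\alpha_*(N-1)$ by (19).

If $\rho<1$, Theorem IV.1 gives stability, and Lemma IV.3 gives $\langle\delta\delta^T\rangle\preceq S_\delta^\dagger/(1-\rho)$. By (17),

$$\Pi_P\le(1+\alpha_{\max}^2)\langle\delta^TL_G\delta\rangle\le\frac{1+\alpha_{\max}^2}{1-\rho}J_\delta.$$

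By (18) and (19),

$$\Pi_P\le\alpha_{\max}\langle\delta^TS_\delta\delta\rangle\le\frac{\alpha_{\max}(N-1)}{1-\rho}.$$

These are the bounds (21). Finally, (22) follows from (20) and $0<J_V\le J_\delta$. ∎

To recover (1), replace $L_G$ by $\epsilon L_G$, divide (20) by $\epsilon$, and let $\epsilon\to0$. By (21), $\eta=O(\epsilon^3)$, and the limit is

$$\|H^0\|_2^2=\hat\theta_P\,\mathrm{tr}(L_GL_B^\dagger)+\hat\theta_Q\,\mathrm{tr}(L_GS^{-1}).$$

Under the assumptions of [8], this is (1).

The averages in (20) are known exactly whenever $k_{P_i}$ and $k_{Q_i}\tau_{Q_i}$ are uniform. In that case, for $\rho<1$, the theorem determines the losses up to a relative error $(1+\theta_Q/\theta_P)(\rho+\alpha_{\max}^2)/(1-\rho)$, whatever the graph and the constants $\tau_{P_i}$.

### C. Contributions of individual inverters

We now allow arbitrary droop gains but assume a common frequency filter, $\tau_{P_i}=\tau_P$. Define

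$$\Sigma_P=\sum_i(1-\pi_i)\theta_{P_i},\qquad\rho_1=\tau_P\big\|E^{-1/2}L_G(L_B^\dagger)^{1/2}\big\|^2,\qquad\tilde\rho=\frac{\rho\rho_1}{\rho+\rho_1}.\tag{23}$$

**Theorem IV.6.** *Suppose that $\tau_{P_i}=\tau_P$ for all $i$ and that $\tilde\rho<1$. Then the network is stable, and*

$$\alpha_*\Sigma_P\le\|H_P\|_2^2\le\frac{\alpha_{\max}\Sigma_P}{1-\tilde\rho}.\tag{24}$$

*Moreover, (22) and the second bound in (21) hold with $\tilde\rho$ in place of $\rho$.*

*Proof.* See Appendix. ∎

Note that $\tilde\rho<\min\{\rho,\rho_1\}$ and that $\rho_1$ is proportional to $\tau_P$. The theorem therefore covers arbitrarily resistive lines if the frequency filter is fast enough.

The voltage disturbances can be compared directly with their decoupled counterpart $H_Q^0$.

**Theorem IV.7.** *For every stable network,*

$$\frac{\|H_Q^0\|_2^2}{1+\alpha_{\max}^2}\le\|H_Q\|_2^2\le(1+\alpha_{\max}^2)\|H_Q^0\|_2^2+(2+\alpha_{\max}^2)\,\theta_Q^{\max}\eta.\tag{25}$$

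*If $c_{Q_i}/\tau_{Q_i}$ is the same for all $i$, then $\alpha_{\min}\Sigma_Q\le\|H_Q^0\|_2^2\le\alpha_{\max}\Sigma_Q$, where $\Sigma_Q=\sum_i\theta_{Q_i}[S^{-1}L_B]_{ii}$.*

*Proof.* See Appendix. ∎

Suppose that $\tau_{P_i}$, $c_{Q_i}/\tau_{Q_i}$ and the ratios $\alpha$ are uniform, and that $k_{P_i},k_{Q_i},\tau_{Q_i},c_{Q_i}$ lie in a fixed compact subset of $(0,\infty)$. Then $\rho=O(\alpha^2)$ by Proposition IV.2, and $\Sigma_P\ge(N-1)\theta_P^{\min}$. Hence (21), (24) and (25) give

$$\|H\|_2^2=\alpha(\Sigma_P+\Sigma_Q)\big(1+O(\alpha^2)\big)\quad\text{as }\alpha\to0.$$

The implied constant is independent of $N$, of the graph and of the line susceptances.

## V. Exact performance with proportionally rated inverters

In this section, except where stated otherwise, we assume:

1. *Uniform ratios.* $L_G=\alpha L_B$ with $\alpha>0$.
2. *Proportional ratings.* There are $\chi_i>0$ such that $k_{P_i}=k_P/\chi_i$, $k_{Q_i}=k_Q/\chi_i$ and $\bar b_i=\chi_i\bar b$. All inverters share $\tau_P$ and $\tau_Q$.

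The setting of [8] is $\chi_i=1$. Modal decompositions under assumptions of this kind are used in [7], [9], [10].

### A. Closed form and decoupling error

Let $\chi=\mathrm{diag}\{\chi_i\}$. Let $\phi_n$ be orthonormal eigenvectors of $\chi^{-1/2}L_B\chi^{-1/2}$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Put $w_n=\phi_n^T\chi\phi_n$, and

$$c_Q=1+2k_Q\bar b,\qquad\theta_P=\frac1{2k_P},\qquad\theta_Q=\frac1{2k_Q\tau_Q},\qquad\mu=\frac{k_P\tau_Q}{k_Q},\qquad\rho_0=\mu\alpha^2.$$

For $n\ge2$, define

$$\begin{gathered}r_n=\frac{k_Q\lambda_n}{c_Q+k_Q\lambda_n},\qquad\sigma_n=\frac{\tau_Q}{\tau_P(c_Q+k_Q\lambda_n)},\qquad\kappa_n=\frac{\alpha^2r_n(1-r_n)}{1+\alpha^2r_n},\\ \rho_n=\rho_0r_n^2,\qquad\Delta_n=1-\rho_n+(1+\mu r_n)\sigma_n,\qquad\zeta_n=\frac{(1-\kappa_n)\rho_n+\kappa_n\mu r_n\sigma_n}{\Delta_n}.\end{gathered}\tag{26}$$

The coupling number (12) is then $\rho=\rho_N$.

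**Theorem V.1.** *Under assumptions 1 and 2, the network is stable if and only if $\Delta_n>0$ for all $n\ge2$. In that case,*

$$\boxed{\|H\|_2^2=\alpha\sum_{n=2}^Nw_n\big[(1-\kappa_n)\theta_P+r_n\theta_Q+(\theta_P+\theta_Q)\zeta_n\big].}\tag{27}$$

*The decoupled norm is $\|H^0\|_2^2=\alpha\sum_{n=2}^Nw_n(\theta_P+r_n\theta_Q)$.*

*Proof.* See Appendix. ∎

As $\tau_P\to\infty$, we have $\Delta_N\to1-\rho$. The network thus becomes unstable if $\rho>1$, and its losses diverge if $\rho=1$. Within this class, $\rho<1$ is therefore necessary and sufficient for the losses to be bounded uniformly in $\tau_P$.

The upper bound in the next corollary is the one suggested numerically in [8].

**Corollary V.2.** *Under assumptions 1 and 2, let $\rho_0<1$. On every graph, the relative error $\gamma=\|H\|_2^2/\|H^0\|_2^2-1$ satisfies*

$$\frac2{1+\sqrt{1+\alpha^2}}-1\le\gamma\le\frac{\rho_0}{1-\rho_0}.\tag{28}$$

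*Proof.* We have $0\le\kappa_n<1$ and $\kappa_n\mu r_n\le\rho_n$. The numerator of $\zeta_n$ is thus at most $\rho_n(1+\sigma_n)$, while $\Delta_n\ge(1-\rho_n)(1+\sigma_n)$. Hence

$$0\le\zeta_n\le\frac{\rho_n}{1-\rho_n}\le r_n\frac{\rho_0}{1-\rho_0}.$$

The upper bound follows from $(\theta_P+\theta_Q)r_n\le\theta_P+r_n\theta_Q$. For the lower bound, note that

$$1-\kappa_n=\frac{1+\alpha^2r_n^2}{1+\alpha^2r_n}.$$

As a function of $r_n$, this is smallest at $r_*=1/(1+\sqrt{1+\alpha^2})$, where it equals $2r_*$. ∎

**Remark 1.** In the decoupled model of [8], voltage dynamics always increase the losses. Cross-coupling can reverse this. For identical inverters, (27) gives

$$\|H\|_2^2-\alpha(N-1)\theta_P=\alpha\sum_{n=2}^N\big[(\theta_Q-\alpha^2\theta_P)r_n+O(r_n^2)\big]$$

as the susceptances tend to zero. If $\alpha^2k_Q\tau_Q>k_P$, a sufficiently weak network thus has smaller losses than it would have with constant voltages.

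### B. Specific network topologies

Complete graphs show that the constants in our bounds are optimal.

**Theorem V.3.** *Fix $N$ and $\alpha$. Consider identical inverters on a complete graph whose lines all have susceptance $b$ and ratio $\alpha$.*

*(a) If $\rho_0<1$ and $b\to\infty$, then*

$$\rho\to\rho_0,\qquad\|H\|_2^2\to\frac{\alpha(N-1)(\theta_P+\theta_Q)}{1-\rho_0},\qquad\gamma\to\frac{\rho_0}{1-\rho_0}.$$

*(b) If $b$ is chosen so that $r_n=r_*$, and $k_P\to0$, then*

$$\rho\to0,\qquad\|H\|_2^2/\theta_P\to\alpha_*(N-1),\qquad\gamma\to2r_*-1.$$

*Hence both sides of (22) and of (28) are approached.*

*Proof.* Here $\lambda_n=Nb$ and $w_n=1$ for $n\ge2$. In (a), $r_n\to1$ and $\sigma_n,\kappa_n\to0$, so $\zeta_n\to\rho_0/(1-\rho_0)$. In (b), $\mu$, $\zeta_n$ and $\theta_Q/\theta_P$ tend to zero, and $\alpha(1-\kappa_n)=\alpha_*$. Substitute in (27). ∎

Line graphs show that the range of $\hat\theta_P$ in Theorem IV.5 cannot be narrowed, for any given set of droop gains. In particular, Theorem IV.6 needs a restriction on the filters. We drop assumption 2 for this statement.

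**Theorem V.4.** *Fix arbitrary $k_{P_i},k_{Q_i},\tau_{Q_i},\bar b_i$, a node $j$, and $\epsilon>0$. There are a weighted line graph and constants $\tau_{P_i}$ such that $|\hat\theta_P-\theta_{P_j}|<\epsilon$ for all sufficiently small uniform ratios $\alpha$.*

*Proof.* See Appendix. ∎

## VI. Summary and conclusions

We have bounded the transient losses of droop-controlled microgrids without assuming uniform parameters or decoupled dynamics. For $\rho<1$, the cross-couplings raise the worst-case losses by exactly the factor $1/(1-\rho)$. For proportionally rated inverters and uniform ratios, the losses have a closed form.

For fully heterogeneous networks we obtain bounds rather than a closed form, and our conditions are sufficient but not necessary for the stability of a given network. Loaded operating points, shunt conductances and line dynamics lie outside the model considered here.

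## Appendix

### Proof of Proposition IV.2

We have $\rho=\max_{x\ne0}v^TEv/x^TDx$ with $v=Wx$, and $E\preceq\tau_*F$. Use subscripts $\ell$ for differences across lines. Since $Sv=L_Gx$,

$$v^TFv=\sum_\ell(g_\ell v_\ell x_\ell-b_\ell v_\ell^2)\le\sum_\ell\frac{g_\ell^2}{4b_\ell}x_\ell^2\le\frac12\sum_ix_i^2\sum_{k\sim i}\frac{g_{ik}^2}{b_{ik}}.$$

This proves (15).

For uniform ratios, $F^{1/2}WF^{-1/2}=\alpha(I+\tilde L)^{-1}\tilde L$, where $\tilde L=F^{-1/2}L_BF^{-1/2}\succeq0$. Hence

$$v^TFv\le\alpha^2x^TFx\le\alpha^2\max_i\frac{k_{P_i}c_{Q_i}}{k_{Q_i}}\,x^TDx.\qquad∎$$

### Proof of Theorem IV.6

First assume stability. Let $\Theta_Q=0$ and let $\Theta_P\succeq0$ be any diagonal matrix. Put $y=\dot V=-E^{-1}Su$ and $Y=\langle y^TEy\rangle$. Stationarity of $V^TSV$, $\delta^TL_GV$ and $u^TSu$ gives, in turn,

$$Y=-\langle y^TL_G\delta\rangle,\qquad Y=\langle\omega^TL_GV\rangle,\qquad Y=-\langle y^TEW\omega\rangle.\tag{29}$$

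Since $M=\tau_PD$, stationarity of $\omega^TM\omega+\delta^TL_B\delta$ gives $\langle\omega^TM\omega\rangle=\sum_i\theta_{P_i}+\tau_PY$. By (18),

$$U=\Sigma_P+\tau_PY.\tag{30}$$

Stationarity of $(\mathbf 1^TM\omega)^2$ gives $\tau_Pd_\Sigma\langle(\pi^T\omega)^2\rangle=\sum_i\pi_i\theta_{P_i}$. Thus $\tilde\omega=\omega-(\pi^T\omega)\mathbf 1$ satisfies $\tau_P\langle\tilde\omega^TD\tilde\omega\rangle=U$, again by (18).

Let $z_1=E^{1/2}W\omega=E^{1/2}W\tilde\omega$ and $z_2=E^{-1/2}L_G\delta$. Then

$$\tau_P\langle|z_1|^2\rangle\le\rho U,\qquad\tau_P\langle|z_2|^2\rangle\le\rho_1U,\qquad\langle z_1^Tz_2\rangle=0,$$

where the last equality is stationarity of $\delta^TL_GS^{-1}L_G\delta$. By (29), for every real $t$,

$$Y=-\big\langle(E^{1/2}y)^T(tz_1+(1-t)z_2)\big\rangle.$$

The Cauchy–Schwarz inequality gives $\tau_PY\le(t^2\rho+(1-t)^2\rho_1)U$. Choosing $t=\rho_1/(\rho+\rho_1)$ yields $\tau_PY\le\tilde\rho U$. By (30),

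$$\Sigma_P\le U\le\frac{\Sigma_P}{1-\tilde\rho}.$$

Now (19) proves (24). For $\Theta_P=I$ we have $\Sigma_P=N-1$, so $\Pi_Q\le\Pi_P\le\alpha_{\max}(N-1)/(1-\tilde\rho)$. This gives the remaining bounds.

It remains to prove stability. Replace $L_G$ by $\epsilon L_G$ with $0<\epsilon\le1$, which multiplies $\rho$ and $\tilde\rho$ by $\epsilon^2$. For small $\epsilon$ the network is stable by Theorem IV.1. Suppose that $\epsilon_0\le1$ is the smallest value at which it is not.

For $\epsilon<\epsilon_0$ and $\Theta_P=I$, we have $U\le(N-1)/(1-\tilde\rho)$ and $\langle\omega^TM\omega\rangle=U+1$. Hence $X_P$ is bounded uniformly in $\epsilon$, and by (16) so is $X_P+X_Q$. Any limit point $X\succeq0$ of $X_P+X_Q$ as $\epsilon\uparrow\epsilon_0$ solves $\mathcal AX+X\mathcal A^T=-\mathcal B\mathcal B^T$ at $\epsilon_0$. The argument for Theorem IV.1 then shows stability at $\epsilon_0$, a contradiction. ∎

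### Proof of Theorem IV.7

Set $\Theta_P=0$, and let $V^0$ be the decoupled voltage process driven by the same noise. Write

$$a^2=\langle\delta^TL_G\delta\rangle,\qquad h^2=\langle V^TL_GV\rangle,\qquad h_0^2=\langle(V^0)^TL_GV^0\rangle.$$

Then $\|H_Q\|_2^2=a^2+h^2$ and $\|H_Q^0\|_2^2=h_0^2$.

The process $v=V-V^0$ satisfies the hypothesis of (17), so $|h-h_0|\le\alpha_{\max}a$. By the Cauchy–Schwarz inequality,

$$h_0^2\le(1+\alpha_{\max}^2)(h^2+a^2),\qquad h^2\le(1+\alpha_{\max}^2)(h_0^2+a^2).$$

Denoting angle blocks by a superscript $\delta$, (16) gives

$$a^2\le\theta_Q^{\max}\mathrm{tr}(L_GX_Q^\delta)=\theta_Q^{\max}\big(\mathrm{tr}(L_GX_P^\delta)-J_\delta\big)\le\theta_Q^{\max}\eta.$$

Together, these inequalities prove (25).

If $c_{Q_i}/\tau_{Q_i}=\varphi$ for all $i$, then $F=\varphi E$. Stationarity of $(V^0)^T(E-\varphi ES^{-1}E)V^0$ gives

$$\langle(V^0)^TL_BV^0\rangle=\sum_i\theta_{Q_i}\big(1-F_{ii}[S^{-1}]_{ii}\big)=\Sigma_Q.$$

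The last claim follows from $\alpha_{\min}L_B\preceq L_G\preceq\alpha_{\max}L_B$. ∎

### Proof of Theorem V.1

Let $d=1/k_P$, $m=\tau_P/k_P$ and $e=\tau_Q/k_Q$. Fix $n$, and write $\lambda=\lambda_n$, $h=c_Q/k_Q+\lambda$ and $g=\alpha\lambda$. The coordinates $x=\phi_n^T\chi^{1/2}\delta$ and $v=\phi_n^T\chi^{1/2}V$ satisfy

$$m\ddot x+d\dot x+\lambda x-gv=\xi_1,\qquad e\dot v+hv+gx=\xi_2,$$

where $\xi_1,\xi_2$ are independent white noises with intensities $2d\theta_Pw_n$ and $2e\theta_Qw_n$. The losses are the sum over $n$ of $\alpha\lambda\langle x^2+v^2\rangle$, so correlations between modes play no role. The mode $n=1$ contributes nothing and is stable once the mean angle is removed.

For $n\ge2$, the characteristic polynomial is

$$me\,s^3+(mh+de)s^2+(dh+e\lambda)s+\lambda h+g^2.$$

By the Routh–Hurwitz criterion, it is Hurwitz exactly when

$$\Delta:=e\lambda+dh+\frac{mh^2}e-\frac{mg^2}d=\frac{mh^2}e\Delta_n>0.$$

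By linearity we may take $w_n=1$. Put $p=\langle xv\rangle$ and $c=\langle\dot xv\rangle$, and note that $\langle x\dot x\rangle=0$. Stationarity of $\dot x^2$, $x\dot x$, $v^2$, $xv$ and $\dot xv$ gives

$$\begin{gathered}m\langle\dot x^2\rangle=\theta_P+\frac{mgc}d,\qquad\lambda\langle x^2\rangle=m\langle\dot x^2\rangle+gp,\qquad h\langle v^2\rangle=\theta_Q-gp,\\ ec=hp+g\langle x^2\rangle,\qquad\Big(d+\frac{mh}e\Big)c=g\langle v^2\rangle-\lambda p.\end{gathered}$$

Eliminating the variances leaves

$$\begin{aligned}(e\lambda-mg^2/d)\,c&=g\theta_P+(\lambda h+g^2)p,\\(dh+mh^2/e)\,c&=g\theta_Q-(\lambda h+g^2)p.\end{aligned}$$

Adding these equations gives $c=g(\theta_P+\theta_Q)/\Delta$, and the first one then determines $p$. Since $r_n=\lambda/h$ and $\kappa_n=(1-r_n)g^2/(\lambda h+g^2)$,

$$\begin{aligned}\lambda\langle x^2+v^2\rangle&=\theta_P+r_n\theta_Q+\frac{mgc}d+(1-r_n)gp\\&=(1-\kappa_n)\theta_P+r_n\theta_Q+(\theta_P+\theta_Q)\frac{(1-\kappa_n)mg^2/d+\kappa_ne\lambda}\Delta.\end{aligned}$$

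Dividing the numerator and denominator of the last fraction by $mh^2/e$ shows that it equals $\zeta_n$. This proves (27). Setting $g=0$ in the moment equations gives the decoupled norm. ∎

### Proof of Theorem V.4

Relabel the nodes so that $j=N$. Solutions of Lyapunov equations depend continuously on a Hurwitz system matrix. Hence, as $\alpha\to0$, we have $\Pi_P/\alpha\to N-1$ and

$$\hat\theta_P\to\frac{\langle\delta^TL_B\delta\rangle}{N-1},$$

where the expectation refers to (5) with $L_G=0$.

For $0<q<1$ and $t>0$, take $b_{i-1,i}=q^{2i}$ and $M=tM_0$, where $M_0=\mathrm{diag}\{q^{2i}\}$. This $M$ is realized by the choice $\tau_{P_i}=tq^{2i}k_{P_i}$. Substitution shows that $L_B\psi=\nu M_0\psi$ has the solution $\nu_1=0$, $\psi_1\propto\mathbf 1$, and, for $n=2,\dots,N$ with $\vartheta=(n-1)\pi/N$, the solutions

$$\nu_n=1+q^2-2q\cos\vartheta,\qquad[\psi_n]_i\propto q^{-i}\big(\sin((i-1)\vartheta)-q\sin(i\vartheta)\big).$$

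The eigenvalues are distinct. Since $\sin((N-1)\vartheta)\ne0$, the direction of each $\psi_n$ with $n\ge2$ tends to the $N$th coordinate axis as $q\to0$.

Now fix $q$ and let $t\to\infty$. This is the weak-damping limit known from harmonic chains [15] (see also [7]), and we include the argument. Normalize the $\psi_n$ to be $M_0$-orthonormal. Put $v_n=\psi_n^TM_0\omega$ and $z_n=\psi_n^TM_0\delta$; the coordinate $z_1$ only appears multiplied by $\nu_1=0$.

For $L_G=0$, (14) shows that the covariance of $(\delta,\omega)$ is at most $\theta_P^{\max}\mathrm{diag}(L_B^\dagger,M^{-1})$. Thus $\langle z_n^2\rangle=O(1)$ for $n\ge2$, and $\langle v_n^2\rangle=O(1/t)$ for all $n$. Stationarity of $v_nz_l$, for $l\ge2$, gives

$$t\langle v_nv_l\rangle-\nu_n\langle z_nz_l\rangle=O(t^{-1/2}).$$

It follows that $t\langle v_nv_l\rangle\to0$ for $n\ne l$. For $n=1$ this is immediate. Otherwise, exchange $n$ and $l$ and use $\nu_n\ne\nu_l$.

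Stationarity of $tv_n^2+\nu_nz_n^2$ gives

$$\sum_l(\psi_n^TD\psi_l)\,t\langle v_nv_l\rangle=\psi_n^TD\Theta_P\psi_n.$$

Consequently,

$$\langle\delta^TL_B\delta\rangle=\sum_{n=2}^N\nu_n\langle z_n^2\rangle\longrightarrow\sum_{n=2}^N\frac{\psi_n^TD\Theta_P\psi_n}{\psi_n^TD\psi_n}.$$

Each term on the right tends to $\theta_{P_N}$ as $q\to0$. Choosing first $q$ small, then $t$ large, and then $\alpha$ small proves the theorem. ∎
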